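# Structure Complexity of Structured Prediction: Treedepth and the Minimax Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependencies among output tags are often blamed for overfitting, but it has been unclear which property of the dependency graph is responsible, and whether a better learner could avoid the cost. We answer both questions for linear predictors under Hamming loss. On a graph with $n$ vertices, treedepth $h$, $k$ tags and $d$ weights, $O(d(h\log k+\log n)/\epsilon^2)$ samples suffice for excess risk $\epsilon$. Conversely, on **every** connected graph there are features for which every learner needs this many samples, up to a factor polylogarithmic in the treewidth, once $k$ exceeds a quasi-polynomial in $h$. For every $k\ge5$ the bounds match up to one more factor of $\log n$. They match up to constants for complete graphs and grids, and for graphs of bounded treewidth when $k$ is bounded or at least polylogarithmic in $n$. As a consequence we determine how much structure decomposition can reduce the minimax risk.

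## 1 Introduction

Conditional random fields, structured perceptrons and max-margin Markov networks predict by maximizing a linear score that decomposes over a graph. Adding edges makes such a model more expressive, even when the number of weights stays fixed. Sun [28] argued that complex structures also cause overfitting, and proposed to regularize them by cutting each sample into $\alpha$ pieces. His analysis measures structure complexity by the number $n$ of tags in a sample, and gives a stability bound proportional to $n^2/\alpha$.

That bound does not distinguish a chain from a complete graph. Being an upper bound, it also cannot show that structure is harmful. To settle the matter one needs the minimax risk as a function of the graph. We show that it is governed by *treedepth*.

Most generalization bounds in this area assume a margin or bounded norms [29, 21, 10, 19, 23]. We assume neither, and compete with the best linear predictor in Hamming loss itself. In this setting, the general bounds scale with $d\log(k^n)=dn\log k$; see [12, 13]. Daniely and Shalev-Shwartz [12] showed that this dependence is real for some empirical risk minimizers, but that a better learner removes it on separable data. Our lower bounds show that it cannot be removed under noise. Bello, Ghoshal and Honorio [3] proved minimax lower bounds in terms of a combinatorial dimension of the scoring class. Balcan et al. [1] bounded the pseudo-dimension of several parameterized dynamic programs. To our knowledge, no earlier work gives nearly matching bounds for each graph. For the *running time* of inference, conditional lower bounds in terms of treewidth are due to [6, 20].

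Our proofs borrow several ideas. The upper bound counts vertices of Minkowski sums, as in [24, 14] and in work on parametric shortest paths [15, 8]. It applies the minimum-norm compression of [12] at every level of a recursion. The lower bounds extract many bits from one weight, as is done for neural networks [2]. The device of superimposing a new digit on a value already in transit comes from the shortest-path constructions of [5, 22, 15]. Those constructions design their own graph, whereas ours must run on a given one. The excluded-minor obstructions to small treedepth [11] lose a polynomial factor, so we develop another obstruction.

We make two contributions.

- We prove a uniform convergence bound in which $n\log k$ is replaced by $h\log k+\log n$.
- We prove lower bounds for all learners on all connected graphs, and they nearly match this bound. They use only vertex and edge features and need no computational assumption.

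## 2 Structure Complexity

### 2.1 Settings

Let $G$ be a graph with $n$ vertices. An output $y$ gives each vertex a tag in $\{0,\dots,k-1\}$. A *feature map on $G$* has the form
$$\Phi(x,y)=\sum_c\phi_c(x,y_c)\in\mathbb R^d,$$
where $c$ ranges over the cliques of $G$. For $w\in\mathbb R^d$, the prediction $f_w(x)$ is the lexicographically first maximizer of $\langle w,\Phi(x,y)\rangle$.

The loss is the fraction of wrongly tagged vertices. Let $R(f)$ be its expectation under a distribution $\mathcal D$, and $R_e(f)$ its average over a sample $S\sim\mathcal D^m$. The *minimax excess risk* is
$$\mathcal E_m(G)=\sup_\Phi\ \inf_{\mathcal A}\ \sup_{\mathcal D}\Big(\mathbb E\,R(\mathcal A(S))-\inf_wR(f_w)\Big).$$
The first supremum includes the choice of input space. The learner $\mathcal A$ knows $\Phi$, may be randomized, and may output any predictor. We make the usual measurability assumptions.

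The *treedepth* of the empty graph is $0$. For a connected graph it is $\mathrm{td}(G)=1+\min_v\mathrm{td}(G-v)$, and for a disconnected graph it is the maximum over components. Write $h$ for the treedepth of $G$ and $t$ for its treewidth. For connected $G$ with $n\ge2$, it is standard that $t<h=O(t\log n)$.

Logarithms are to base two, and $c,C$ denote positive absolute constants. By $\operatorname{polylog}t$ we mean a factor bounded by a fixed power of $\log(2t+2)$. Put
$$\kappa=h\log k+\log n,\qquad \Lambda=(\log(2t+2))^{C_0},$$
where $C_0$ is a sufficiently large absolute constant.

### 2.2 Generalization Risk

**Theorem 1 (Generalization vs. treedepth).** For every graph $G$, every $k\ge2$, every feature map and every distribution,
$$\mathbb E\sup_w|R(f_w)-R_e(f_w)|\le C\sqrt{d\kappa/m}.$$
With probability at least $1-\delta$, the supremum exceeds this bound by at most $\sqrt{\ln(1/\delta)/(2m)}$. In particular, empirical risk minimization gives $\mathcal E_m(G)=O(\sqrt{d\kappa/m})$.

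The proof is in Section 4.1.

### 2.3 Minimax Risk

**Theorem 2 (Minimax risk vs. treewidth).** Let $G$ be connected, with $n\ge2$, $k\ge5$ and $d\ge3$. Then
$$\mathcal E_m(G)\ge c\min\Big\{1,\sqrt{\frac dm\Big(\frac{t\log k}{\Lambda}+\log n\Big)}\Big\}.$$

The proof is in Section 4.2.

Thus, up to factors polylogarithmic in $n$, the sample complexity on every connected graph is $dt\log k/\epsilon^2$. The quantity $t\log k$, familiar as the exponent in the running time of inference, is also the number of samples needed per weight.

Treewidth does not see the length of a chain. Our main theorem captures this remaining dependence.

**Theorem 3 (Minimax risk vs. treedepth).** If, in addition, $k\ge(2h)^\Lambda$, then
$$\mathcal E_m(G)\ge c\min\Big\{1,\sqrt{\frac dm\Big(\frac{h\log k}{\Lambda}+\log n\Big)}\Big\}.$$

The proof is in Section 4.3.

The sample sizes in Theorems 1 and 3 differ by a factor $O(\Lambda)$, which depends only on the treewidth.

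### 2.4 Precision of the Features

The lower bounds use features with a large numerical range. This is necessary.

**Proposition 4 (Minimax risk vs. precision).** Restrict $\Phi$ to integer vectors with entries of absolute value at most $2^\beta$, where $\beta\ge1$. Then Theorem 1 also holds with $\beta+\log d$ in place of $\kappa$. If $\beta\ge C\log n$, Theorem 2 holds for this restricted class with $\min\{\beta,t/\Lambda\}$ in place of $t\log k/\Lambda+\log n$.

The proof is in Section 4.4.

With Boolean vertex and edge features, therefore, no graph costs more than a factor $O(\log(nd))$. With real-valued features, the cost can be linear in $n$.

## 3 Common Structures and Their Decompositions

**Corollary 5 (Sharp rates).** Under the assumptions of Theorem 2, $\mathcal E_m(G)=\Theta(\min\{1,\sqrt{d\kappa^*/m}\})$ in the following cases. Constants may depend on the quantities described as bounded.

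| Structure | Tags | $\kappa^*$ |
|---|---|---|
| Complete graph | any $k\ge5$ | $n\log k$ |
| $\sqrt n\times\sqrt n$ grid | any $k\ge5$ | $\sqrt n\log k$ |
| Bounded treewidth | bounded $k$ | $\log n$ |
| Bounded treewidth | $k\ge(\log 2n)^{C}$ | $h\log k+\log n$ |
| Chain | $k\ge(\log 2n)^{C}$ | $\log n\,\log k$ |

**Corollary 6 (Minimax risk vs. decomposition).** If $G$ consists of $\alpha$ disjoint copies of a connected graph $G_0$, then the bounds of Theorems 1–3 and Corollary 5 for $G_0$ also hold for $G$.

The proofs are in Section 4.4.

Suppose a structure is cut into $\alpha$ equal pieces of the same shape, each with at least two vertices, and the pieces are decoded separately. For large $m$, and up to constants, the minimax excess risk is multiplied by

- $\alpha^{-1/2}$ for a complete graph,
- $\alpha^{-1/4}$ for a grid,
- $\sqrt{\log(n/\alpha)/\log n}$ for a chain, with $k$ as in the table.

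The price is a smaller comparison class. If decomposition is used only in training, as in [28], and the goal is the best predictor on the full graph, then Theorems 2 and 3 apply unchanged.

## 4 Proofs

Connected vertex sets are understood to be nonempty. The *load* of a family of walks is the largest total number of visits to one vertex. A set $W$ is *well-linked* if any two disjoint subsets $A,A'\subseteq W$ of equal size are joined by $|A|$ vertex-disjoint paths. We use Menger's theorem and the following results.

**(T1)** For a class of $[0,1]$-valued functions of pseudo-dimension $\Delta\ge1$, the expected uniform deviation of empirical means is $O(\sqrt{\Delta/m})$. This follows from Haussler's packing bound and chaining; see [30].

**(T2)** Two $N$-bit integers can be multiplied by a Boolean circuit of size $O(N\log^2 2N)$ [27]. Over any ring, two polynomials of degree less than $N$ can be multiplied by a straight-line program of that size [4].

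**(T3)** In the cut-matching game on $r$ points, with $r$ even, one player repeatedly names a bisection and the other returns a perfect matching across it. The first player can force the union of $O(\log^2r)$ matchings to have edge expansion $\Omega(1)$ [17]. In the resulting graph, any disjoint pairs of vertices can be joined by paths of load $\operatorname{polylog}r$ [18]. Moreover, every graph with at most $r/\operatorname{polylog}r$ vertices and edges is a minor of it [9].

**(T4)** If $r,\ell>2$ and $t/\log^Ct>Cr\ell^{48}$, then $G$ has a strong path-of-sets system of width $r$ and length $\ell$ [7]. In particular, it has $r$ disjoint paths and disjoint vertex sets $S_1,\dots,S_\ell$ with the following property. Each $S_i$ contains one chosen vertex of each path, and these $r$ vertices are well-linked in $G[S_i]$.

**(T5)** A family of pairwise intersecting connected sets can be hit by $t+1$ vertices [26]. The vertex sets that can be joined to a fixed set $W$ by disjoint paths are the independent sets of a matroid [25].

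**Lemma 7 (Routing and embedding).**

(a) Let $W$ be well-linked in $G[Q]$, with $|W|\le t+1$. Any list of pairs from $W$ that uses each vertex at most $u$ times can be joined by walks in $Q$ of load $u\operatorname{polylog}t$.

(b) Let $H$ have at most $t/\operatorname{polylog}t$ vertices and edges. There are connected sets $X_v\subseteq V(G)$, for $v\in V(H)$, such that every vertex of $G$ lies in at most two of them, and $X_u,X_v$ intersect or are adjacent whenever $uv\in E(H)$.

*Proof.* (a) Split the nontrivial pairs into at most $2u$ matchings. On the endpoints of each matching, play the game of (T3), answering each bisection by disjoint paths. This embeds an expander with polylogarithmic load. Route the matching in that expander.

(b) We follow [16]. Apply (T4) with $\ell=O(\log^2t)$ and even $r=t/\operatorname{polylog}t$. Play the game on the $r$ paths, answering round $i$ by disjoint paths inside $S_i$. Attach each answering path to one of the two paths that it joins. This represents the expander by connected sets, with each vertex of $G$ in at most two. By (T3), $H$ is a minor of the expander. Take the corresponding unions of these sets. ∎

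### 4.1 The Upper Bound

A *formula* is a binary tree whose leaves are points of $\mathbb R^D$ and whose gates are unions or Minkowski sums. It describes a finite set. Given $m$ formulas, consider the tuples of their maximizers of $\langle w,\cdot\rangle$, over all $w$ for which these maximizers are unique. Let $F(m,\ell)$ be the largest possible number of tuples when all depths are at most $\ell$.

**Lemma 8 (Counting maximizers).** For $m\ge D$, we have $F(m,\ell)\le\binom mD8^{D\ell}$.

*Proof.* Let the sets be $A_1,\dots,A_m$, and let $(p_1,\dots,p_m)$ be such a tuple. The system
$$\langle w,p_i-p\rangle\ge1\qquad(i\le m,\ p\in A_i\setminus\{p_i\})$$
is feasible. Its minimum-norm solution $w^*$ is a nonnegative combination of the normals of tight constraints. By Carathéodory's theorem, $D$ normals suffice. Hence $w^*$ is also the minimum-norm solution of the constraints with $i\in I$, for some $I$ of size $D$. So $I$ and $(p_i)_{i\in I}$ determine $w^*$, which determines the whole tuple. This gives
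$$F(m,\ell)\le\tbinom mD F(D,\ell).$$

Now take $D$ formulas of depth at most $\ell+1$, viewing a leaf as its union with itself. After a small perturbation of $w$, their $2D$ immediate subformulas also have unique maximizers. These, together with one bit for each root that is a union, determine the maximizers at the roots. Therefore
$$F(D,\ell+1)\le2^DF(2D,\ell)\le2^D\tbinom{2D}DF(D,\ell)\le8^DF(D,\ell).$$
Finally, $F(D,0)=1$. ∎

**Proof of Theorem 1**

Number the vertices $1,\dots,n$, and append to $\Phi$ the coordinate $-\sum_vk^{n-v}y_v$, so that $D=d+1$. On finitely many inputs, a small positive weight on this coordinate makes each $f_w(x)$ the unique maximizer. We describe the set of extended feature vectors of an input by a shallow formula.

Call $2^{\text{depth}}$ the *mass* of a formula. By Kraft's inequality, the union or the sum of several formulas has a formula of mass at most twice their total mass.

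Let $U$ be connected, with treedepth at most $j$, and fix the tags of its outside neighbors. Sum the factors that meet $U$, and consider the set of values of this sum over all taggings of $U$. We claim that it has a formula of mass at most $|U|(4k)^j$.

Choose $v\in U$ with $\mathrm{td}(U-v)\le j-1$. A clique meets at most one component of $U-v$. So the set is a union, over the $k$ tags of $v$, of a single point plus the corresponding sets of the components. By induction its mass is at most
$$4k\big(1+(|U|-1)(4k)^{j-1}\big)\le|U|(4k)^j.$$

Summing over the components of $G$ gives a formula of depth $\ell=O(\kappa)$. If the loss class pseudo-shatters $m\ge D$ samples, Lemma 8 gives $2^m\le(em/D)^D8^{D\ell}$, and hence $m=O(d\kappa)$. Apply (T1) and McDiarmid's inequality. ∎

### 4.2 Reading Bits from a Weight

A *network* consists of variables with values in $\{0,\dots,q-1\}$, each placed at a vertex of $G$. Its *load* is the largest number of variables at one vertex. A *term* is a function of the variables at one vertex or at two adjacent vertices. A *local function* is a sum of terms.

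A network may have *constraints*, which are nonnegative local functions required to vanish. An *objective* has the form $E_\lambda=\lambda a+a'$ with $a,a'$ local. An assignment is *feasible* if it satisfies the constraints, and *optimal* if it minimizes $E_\lambda$ among feasible assignments.

A *reader of length $N$* is a feasible network with an objective and local functions $g_1,\dots,g_N$, with the following property. For every $\xi\in\{0,1\}^N$ there is a value $\lambda_\xi$ at which all optimal assignments have $g_i=\xi_i$ for all $i$. The reader *fits* if it occupies at most $n/2$ vertices and $q^{\text{load}}\le k-1$.

**Lemma 9 (Minimax risk vs. readers).** If $G$ is connected, $d\ge3$, and a reader of length $N$ fits, then $\mathcal E_m(G)\ge c\min\{1,\sqrt{dN/m}\}$.

*Proof.* At each occupied vertex, map the nonzero tags onto the assignments of its variables. Let every term vanish when one of its tags is $0$.

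Choose $\eta>0$ so small that, for all $\xi$ and $i$, every feasible minimizer of $E_{\lambda_\xi}+\eta g_i$ is optimal for $E_{\lambda_\xi}$. Let $\mu_\xi$ be the optimal value of $E_{\lambda_\xi}$ plus $\eta/2$. Fix a vertex $v_0$, and consider the cost
$$E_\lambda(y)+\eta g_i(y)+\mu\,\mathbf 1\{y_{v_0}=0\}+\text{penalties}.\tag{1}$$
The penalties are a large multiple of the constraints, a large charge for each unoccupied vertex with a tag outside $\{0,1\}$, and a still larger charge for each edge with exactly one tag $0$.

Take $(\lambda,\mu)=(\lambda_\xi,\mu_\xi)$. Since $G$ is connected, a minimizer of (1) is either all zero, or a feasible assignment with tag $1$ at every unoccupied vertex. By the choice of $\mu_\xi$, it is all zero exactly when $\xi_i=1$.

Use $\lfloor(d-1)/2\rfloor$ pairs of weights $(\lambda,\mu)$, and one weight equal to $1$. An input names a pair and an index $i$, and its score is the negative of (1). There are $\Delta\ge dN/4$ inputs. Every pattern $\tau\in\{0,1\}^\Delta$ is predicted on the unoccupied vertices by some $w$.

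Define $\mathcal D_\tau$ as follows. The input $x$ is uniform. The tags of occupied vertices are independent and uniform. The unoccupied vertices share one tag, equal to $\tau_x$ with probability $(1+\gamma)/2$ and to $1-\tau_x$ otherwise. Here $\gamma^2=\min\{1/4,\Delta/(6m)\}$. Some $f_w$ is Bayes optimal for $\mathcal D_\tau$.

If $\tau,\tau'$ differ at one input, then $\mathrm{KL}(\mathcal D_\tau^m\|\mathcal D_{\tau'}^m)\le3m\gamma^2/\Delta\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So for uniform $\tau$, any learner misses $\tau_x$ with probability at least $1/4$, at each input $x$ and each unoccupied vertex. At least half the vertices are unoccupied, so the average excess risk is at least $\gamma/8$. ∎

We will use a device for squaring. Let $B\ge2$ be a power of two. A *unit* with $\rho$ digits is a bounded-degree graph of *nodes* and *links*. Each node holds $O(1)$ variables subject to constraints, and each link demands that two variables be equal.

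Among the nodes, $\rho$ hold the digits $r_0,\dots,r_{\rho-1}<B$ of a number $Y=\sum_eB^er_e$. Other nodes run the program of (T2) to square the polynomial $\sum_er_eX^e$ modulo $\rho B^2$, with copying nodes to bound the degree. The true coefficients are less than $\rho B^2$, so they are obtained exactly. Further links copy an input variable $z$ to every digit node.

A unit has $O(\rho\log^22\rho)$ nodes and links. All its values, except possibly $z$, are less than $\rho B^2$. When its links and constraints hold, the quantities $Y$, $Y^2$, $zY$ and the bits of $Y$ are sums of functions of single nodes.

**Proof of Theorem 2**

By Lemma 9, it suffices to fit one reader of length $\Omega(\log n)$ and one of length $t\log k/\operatorname{polylog}t$.

For the first, let $N=\lfloor\log(n/2+1)\rfloor$, and place bits $z_1,\dots,z_{2^N-1}$ on distinct vertices. Use the objective $\sum_vz_v(v-\frac12-\lambda)$. For an integer $0\le\lambda<2^N$, the optimum is $z_v=\mathbf 1\{v\le\lambda\}$. Hence
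$$g_i=\sum_vz_v\big(\mathrm{bit}_i(v)-\mathrm{bit}_i(v-1)\big)=\mathrm{bit}_i(\lambda).$$

For the second, use the objective $Y^2-2\lambda Y$ with integer $\lambda$. Its optimum is $Y=\lambda$. There are three cases.

*Bounded $t$.* A single variable $Y$ with $\lfloor\log(k-1)\rfloor$ bits suffices.

*Large $t$ and $k\le t^C$.* By (T2), take a NAND circuit that squares a number of $t/\operatorname{polylog}t$ bits. A gate with inputs $u,v$ and output $o$ is enforced by the nonnegative quadratic
$$uv+(3-2u-2v)(1-o).$$
Let $H$ join the variables that share a gate. Apply Lemma 7(b) to four disjoint copies of $H$. One copy occupies at most $n/2$ vertices. Replicate each of its variables over the corresponding connected set, with equality constraints. Now $q=2$ and the load is at most $2$, so the reader fits when $k\ge5$. The factor $\log k$ is absorbed in $\operatorname{polylog}t$.

*Large $t$ and $k>t^C$.* Embed in the same way a unit with $\rho=t/\operatorname{polylog}t$ and $z=0$. The load is $O(1)$ and $q=\rho B^2$. If $C$ is large enough, the reader fits with $\log B=\Omega(\log k)$. Its length is $\rho\log B$. ∎

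### 4.3 From Treewidth to Treedepth

We first find a hierarchy of highly connected regions. We then show how to pass values through the hierarchy without accumulating load. Finally we read one block of bits for every two levels.

Let $P_0$ be a large absolute constant, and put $M=20(P_0+t)^2$.

An *$s$-bramble* in a connected set $Q$ is a family of pairwise intersecting connected subsets of $Q$ that cannot be hit by fewer than $s$ vertices. Define $\mathrm{rk}_s(Q)$ recursively. Every connected set has rank at least $0$. It has rank at least $\ell+1$ if it has an $s$-bramble in which every member contains $M$ disjoint connected sets of rank at least $\ell$.

Rank is monotone under inclusion, and by (T5) it is zero when $s>t+1$. Also $\mathrm{rk}_s(Q)<\mathrm{td}(Q)$, because a connected graph with two disjoint subgraphs of treedepth at least $j$ has treedepth greater than $j$.

**Lemma 10 (Treedepth vs. rank).** Let $J=2\lceil\log M\rceil$. For every connected $Q$,
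$$\mathrm{td}(Q)\le2J\Big(t+1+\sum_{s=1,2,4,\dots}s\cdot\mathrm{rk}_s(Q)\Big).$$

*Proof.* We use induction on the sum. Put $u_i=\mathrm{td}(Q)-J2^i$. Let $\nu_i(U)$ be the largest number of disjoint connected subsets of $U$ with treedepth at least $u_i$.

Let $i\ge0$ be least such that one of the following holds:

- $u_{i+1}\le0$;
- every connected $U\subseteq Q$ with $\mathrm{td}(U)\ge u_i$ has $\nu_{i+1}(U)\ge M$.

Put $s=2^i$. We claim that $Q$ has an $s$-bramble whose members all have treedepth at least $u_i$. For $i=0$, take $\{Q\}$.

For $i>0$, minimality gives $u_i>0$ and a connected $U$ with $\mathrm{td}(U)\ge u_{i-1}$ and $\nu_i(U)<M$. For each connected $U'\subseteq U$ with $\nu_i(U')\ge1$, consider its connected subsets on which $\nu_i$ exceeds $\nu_i(U')/2$. They pairwise intersect and have treedepth at least $u_i$.

Suppose that each such family could be hit by fewer than $s$ vertices. Deleting the hitting set leaves components with at most half the value of $\nu_i$. After $\lceil\log M\rceil$ rounds starting from $U$, all components have $\nu_i=0$. Hence
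$$\mathrm{td}(U)<u_i+s\lceil\log M\rceil=u_{i-1},$$
a contradiction. This proves the claim.

If $u_{i+1}\le0$, then $\mathrm{td}(Q)\le2Js\le2J(t+1)$. Otherwise every member of the bramble contains $M$ disjoint connected sets of treedepth at least $\mathrm{td}(Q)-2Js$. By the definition of rank, at least one of these sets has $\mathrm{rk}_s$ smaller than that of $Q$. Its sum is smaller by at least $s$, and the induction hypothesis finishes the proof. ∎

Fix $s\le t+1$, and let "rank" mean $\mathrm{rk}_s$. For each $Q$ of rank $\ell\ge1$, fix a bramble witnessing its rank. Let the *core* $W$ of $Q$ be a minimum hitting set of this bramble, so that $s\le|W|\le t+1$. Take a largest family of disjoint connected subsets of $Q$ of rank at least $\ell-1$. Its members that avoid $W$ are the *children* of $Q$.

**Lemma 11 (Cores).** The core is well-linked in $G[Q]$. If $|X|<s$, then at least $M/2$ children lie in a component of $G[Q]-X$ that meets the core.

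*Proof.* The first argument is from [26]. Suppose $X$ separates $A,A'\subseteq W$, where $|X|<|A|=|A'|$. The bramble members that avoid $X$ lie in one component of $G[Q]-X$. This component misses one of the two sets, say $A$. Then $(W\setminus A)\cup X$ is a smaller hitting set, a contradiction.

If $|X|<s$, some member of the bramble avoids $X$. It meets $W$. It also meets at least $M$ sets of the largest family, since otherwise an exchange would enlarge that family. At most $2t+2\le M/2$ of those sets meet $X\cup W$. ∎

Put $P=\max\{P_0,\lfloor(s-1)/3\rfloor\}$, so that $P=\Theta(s)$ and $M\ge20P^2$. Let $\Lambda_0=\operatorname{polylog}t$ be sufficiently large. Call a set of children *ample* if it has at least $M/2$ members, and there are $P$ paths in $Q$, of load at most $\Lambda_0$, from the core to $P$ distinct members.

**Lemma 12 (Rerouting).** Let $Q$ have rank at least $1$, and let at most $P$ walks in $G$ be given. In some of the walks, one can replace a single subwalk by a *passage*: a walk in $Q$ with the same ends that visits the core. This can be done so that

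1. the passages have load at most $\Lambda_0$, and
2. outside the passages, the walks avoid an ample set of children.

*Proof.* Suppose $P=P_0$. In each walk that meets $Q$, replace the part between its first and last visits by a path to the core followed by a path from the core. Take the set of all children. All loads are at most $2P_0$.

Otherwise $3P<s$. Choose one *anchor* vertex in each child. Use the matroid of (T5), defined by disjoint paths to the core in $G[Q]$. We maintain an independent set $A$ of anchors, initially empty. A child is *free* if its anchor is outside the closure of $A$. A child that ceases to be free never becomes free again.

By Menger's theorem, $|A|$ vertices separate the closure of $A$ from the core. So by Lemma 11, at least $M/2$ children are free as long as $|A|<s$.

Process the walks in turn. If a walk meets a free child, mark its first position in a free child, and add that child's anchor to $A$. If it still meets a free child, mark its last such position, and add that anchor too.

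At the end $|A|\le2P$. Join $A$ to the core by disjoint paths. For a walk with two marks, replace the part between them as follows. Go inside the first child to its anchor, and on to the core. Cross the core by Lemma 7(a). Return to the second anchor, and go to the second mark. The marked children are distinct, so the passages have load $\operatorname{polylog}t$.

All other positions of the walks avoid the children that are now free. These children form an ample set. Indeed, since $3P<s$, we can add $P$ more of their anchors to $A$ while keeping it independent. ∎

The load of the passages does not depend on the load of the original walks. This is what prevents accumulation.

We may reroute at several disjoint sets in turn. A later replacement either keeps an earlier passage or deletes it entirely. So properties 1 and 2 persist, each walk has at most one passage in each set, and the total load rises by at most $\Lambda_0$.

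Let $\rho$ be largest such that a unit has at most $P/10$ nodes and links in total. For large $P_0$ we have $\rho\ge1$ and $\rho\ge s/\operatorname{polylog}t$. Fix $L$ and $B$. We will read integers $Y_1,\dots,Y_L\in[0,B^\rho)$ from
$$\lambda=\sum_{j=1}^LY_jK^{-j},\qquad K=2B^\rho.$$
Note that
$$K^j\lambda-\sum_{i<j}K^{j-i}Y_i=Y_j+\delta_j,\qquad0\le\delta_j<\tfrac12.\tag{2}$$
Put $Z_j=\rho B^2+(L-j)B$ and $q=Z_0+1$.

Suppose we are given walks in $Q$, called *wires*, one of which is the *main* wire. A *level-$j$ gadget* for them is a network in $Q$ with an objective, a terminal variable at each end of each wire, and local functions $\Pi_1,\dots,\Pi_j$. For all $Y_1,\dots,Y_L$ it must satisfy the following.

- **(G1)** In every optimal assignment, the two terminals of each wire agree. Also $\Pi_i=zY_i$ for $i\le j$, where $z$ is the value of the main wire, and fixed local functions give the bits of $Y_1,\dots,Y_j$.
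- **(G2)** Every choice of wire values in $\{0,\dots,Z_j\}$ occurs in some optimal assignment.

**Lemma 13 (Gadgets).** There is $\Lambda_1=O(\Lambda_0^2)$ with the following property. Let $\mathcal C$ be an ample set of children of $Q$, and let $p\ge1$ wires in $Q$ have load at most $\Lambda_0+1$. Let $0\le j\le L$, and suppose that either

(a) $Q$ has rank at least $2j+1$ and $p\le P$, or

(b) $j\ge1$, $Q$ has rank at least $2j$, and $p\le2P/3+1$.

Then the wires have a level-$j$ gadget whose load is at most $2\Lambda_1$ inside members of $\mathcal C$, and at most $\Lambda_1$ elsewhere.

*Proof.* A *plain* wire has one variable per position, with consecutive variables constrained to be equal. Plain wires with the zero objective prove (a) for $j=0$. For each $j\ge1$ we prove (b) and then (a).

**The common scheme.** We build a *skeleton* of plain wires and units, of load at most $\Lambda_1$. The nodes of a unit are spread evenly over a core, $O(1)$ to a vertex. Its links are wires routed by Lemma 7(a). Each core vertex will be an end of $O(\Lambda_0)$ routed connections, so $\Lambda_1=O(\Lambda_0^2)$ suffices.

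We then *select* some members of $\mathcal C$ that contain no unit nodes and at which the wires have been rerouted. In each selected child, we replace the passages by a gadget obtained by induction, using the ample set from Lemma 12. The terminals of that gadget take over the connections at the ends of the passages. We may add one extra passage, of load one, that need not visit the core.

Within the ample set of a selected child, only that child's gadget is present. Elsewhere in the child, the gadget and the skeleton each contribute at most $\Lambda_1$. Outside the selected children, only the skeleton is present. This proves the load bounds.

Call an assignment *good* if it is feasible and is optimal for every inserted gadget. In a good assignment, each wire of the skeleton carries a single value. By (G2), any feasible assignment of the skeleton with values in the required range yields a good assignment. Hence the good assignments are exactly the feasible minimizers of the sum of the inserted objectives.

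For each unit, holding a number $Y$, we will find local functions $T_i$ that equal $YY_i$ on good assignments, for all $i<j$. Give the unit the cost
$$Y^2-2K^j\lambda Y+2\sum_{i<j}K^{j-i}T_i.\tag{3}$$
By (2), on good assignments this is $Y^2-2Y(Y_j+\delta_j)$. Its unique integer minimizer is $Y=Y_j$.

The new objective is the sum of the inserted objectives plus $\theta$ times the costs (3). There are finitely many assignments and finitely many values of $\lambda$. So for small $\theta>0$, the optimal assignments are the good ones in which every unit of the skeleton holds $Y_j$, provided that such assignments exist.

**Proof of (b).** Place a unit on the core of $Q$. By ampleness and Lemma 7(a), run wires from its $\rho$ digits to $\rho$ distinct members of $\mathcal C$. From a terminal of the main wire, run one wire to the unit's input $z$. Run another to a further member of $\mathcal C$, the *main child*. Counting links, there are at most $2P/3+P/5+3\le P$ wires.

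Select these $\rho+1$ children, and reroute all the wires at each of them. In each, the main passage is that of the wire sent to it. If this wire has no passage there, use its last position as an extra passage. Insert level-$(j-1)$ gadgets by (a).

The child of digit $r_e$ supplies $\Pi_i^e=r_eY_i$, so we take $T_i=\sum_eB^e\Pi_i^e$. The main child supplies $zY_i$ and the bits of $Y_i$ for $i<j$. The unit supplies $zY_j$ and the bits of $Y_j$. For any values at most $Z_j$ on the given wires, setting $Y=Y_j$ keeps all values at most $Z_{j-1}$. This proves (G1) and (G2).

**Proof of (a).** Reroute the wires at every member of $\mathcal C$. Call a path in $Q$ *direct* if it meets each child in at most one interval. Any two vertices of $Q$ are joined by a direct path: contract the children, take a path, and expand it. When we add a direct wire, its intervals serve as extra passages.

Suppose first that some member of $\mathcal C$ has at most $2P/3$ passages. If the main wire has no passage there, connect one of its terminals to that child by a direct wire, which supplies the main passage. Select only this child, and insert a level-$j$ gadget by (b). Properties (G1) and (G2) are inherited.

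Now suppose that every member of $\mathcal C$ has more than $2P/3$ passages. We will send the new digits along existing wires. Keep at least $M/4\ge5P^2$ members of $\mathcal C$, chosen so that the main wire has a passage in all of them or in none.

*Choosing the children.* For each wire, list in order the kept children in which it has a passage. Exclude the first $P$ and last $P$ entries of every list. Choose a child $U$ that is not excluded. Then choose another, $U'$, that is more than $P$ places from $U$ in every list containing both. At most $4P^2+1$ children are ruled out, so this is possible.

More than $P/3$ wires have passages in both $U$ and $U'$. Choose $\rho$ of them, other than the main wire, and index them by $e=0,\dots,\rho-1$. Cut each at a core vertex of its passage in $U$, and likewise in $U'$. This gives three sections: one beyond $U$, a middle one, and one beyond $U'$. Each section has passages in at least $P\ge6\rho$ kept children other than $U$ and $U'$. So we can give each of the $3\rho$ sections two such children as *candidates*, all distinct.

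*Placing the units.* Put a unit with digits $r_e$ in $U$, and a unit with digits $r'_e$ and input zero in $U'$. Wire each digit to the corresponding cut vertex within its own child. If the three sections of wire $e$ carry $x_e,\bar x_e,x'_e$, impose at the cuts
$$\bar x_e=x_e+r_e,\qquad\bar x_e=x'_e+r'_e.\tag{4}$$

*Connecting the main wire.* If the main wire has passages in all kept children, connect it within $U$ to the input $z$. Let any candidate be the main child.

Otherwise each kept child has at most $P-1$ passages. Run a direct wire from a main terminal to the input $z$ in $U$. If it meets a candidate, let that candidate be the main child. If it meets none, run a second direct wire from the main terminal to any candidate, which becomes the main child.

In every case, each candidate has at most $P$ passages, and the main child has a passage carrying $z$.

*Completing the gadget.* Select the main child, with that passage as its main one. For each section, select one of its candidates other than the main child, with the passage of that section as its main one. Insert level-$(j-1)$ gadgets by (a).

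On good assignments, these gadgets supply $x_eY_i$, $\bar x_eY_i$ and $x'_eY_i$ as local functions. By (4), the required functions for the two units are
$$T_i=\sum_eB^e(\bar x_eY_i-x_eY_i),\qquad T'_i=\sum_eB^e(\bar x_eY_i-x'_eY_i).$$
For any given wire values at most $Z_j$, we can let both units hold $Y_j$. All values are then at most $Z_j+B=Z_{j-1}$. This proves (G2).

In every optimal assignment both units therefore hold $Y_j$. So $r_e=r'_e$, and (4) gives $x_e=x'_e$. Thus the terminals of every given wire agree. The main child and the unit in $U$ supply the functions required in (G1). ∎

**Proof of Theorem 3**

By Lemma 9 and the first reader in the proof of Theorem 2, it suffices to fit a reader of length $h\log k/\operatorname{polylog}t$.

In Lemma 10, both $J$ and the number of nonzero terms are $O(\log2t)$. Terms of rank less than $8$ contribute $O(t)$ to the sum. So one of two cases holds. In the first, $h\le t\operatorname{polylog}t$, and the second reader in the proof of Theorem 2 suffices. In the second, some $s\le t+1$ has
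$$\ell=\mathrm{rk}_s(V(G))\ge8\qquad\text{and}\qquad s\ell\ge h/\operatorname{polylog}t.$$

In that case $G$ contains two disjoint connected sets of rank at least $\ell-1$. Let $Q$ be the smaller, so that $|Q|\le n/2$. Put $L=\lfloor(\ell-2)/2\rfloor\ge\ell/4$. Lemma 12, applied with no walks, gives an ample set of children. Apply Lemma 13(a) with $j=L$ and one trivial wire. The result is a reader of length $L\rho\log B$, with load at most $2\Lambda_1$ and $q\le ChB^2$.

Choose $B$ as the largest power of two with $(ChB^2)^{2\Lambda_1}\le k-1$. Since $k\ge(2h)^\Lambda$ and $C_0$ is large, $\log B=\Omega(\log k/\Lambda_1)$. The reader fits, and its length is at least
$$s\ell\log k/\operatorname{polylog}t\ \ge\ h\log k/\operatorname{polylog}t.\qquad∎$$

### 4.4 Precision and Special Graphs

**Proof of Proposition 4**

Fix inputs $x_1,\dots,x_m$. Suppose that $w$ and $w'$ give the same sum $\sum_i\Phi(x_i,f_w(x_i))$. Then every prediction of $w'$ is a maximizer for $w$, and conversely. By the tie-breaking rule, the predictions coincide. There are therefore at most $(2^{\beta+1}m+1)^d$ tuples of predictions, and the pseudo-dimension is $O(d(\beta+\log d))$. Apply (T1) and McDiarmid's inequality.

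For the lower bound, use the Boolean squaring reader with $N=\Theta(\min\{\beta,t/\Lambda\})$, or a single bit if this quantity is bounded. Its terms are integers of size $2^{O(N)}$, and a feasible assignment that is not optimal loses at least $1$. In Lemma 9 we may thus take $\eta=1/2$ and integer penalties of size $2^{O(N)}n^{O(1)}$. After doubling, the features are integers of that size. This is at most $2^\beta$ for suitable constants. ∎

**Proof of Corollary 5**

The last three rows follow from Theorems 1–3. Indeed, $h=O(\log n)$ for bounded treewidth, and $h=\Theta(\log n)$ for a chain. The upper bounds in the first two rows follow from $h=n$ and $h=O(\sqrt n)$.

For their lower bounds, write $Y$ in digits of $\lfloor\frac12\log(k-1)\rfloor$ bits. The objective $Y^2-2\lambda Y$ is a sum of functions of at most two digits. On a complete graph, place $\lfloor n/2\rfloor$ digits on distinct vertices. On a grid, take a square subgrid of side $\lfloor\sqrt n/2\rfloor$, and replicate digit $i$ along its row $i$ and column $i$. Any two digits then meet, and the load is at most two. Apply Lemma 9. ∎

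**Proof of Corollary 6**

Prediction acts separately on the copies, so $R-R_e$ is the average of its values on them. This gives the upper bounds. For the lower bounds, use the features of Lemma 9 on every copy, and let all unoccupied vertices share one noisy tag. The proof of that lemma is unchanged. ∎

## 5 Conclusions

Complex output structures can increase the risk of every learning algorithm, and treedepth measures the increase. For large tag sets, our bounds determine the sample complexity on every connected graph up to a factor polylogarithmic in its treewidth. The results are worst-case over features and distributions, and Proposition 4 shows that the effect is at most logarithmic for Boolean vertex and edge features.

Three questions remain open. We do not know whether the factor $\Lambda$ is necessary. For $5\le k<(2h)^\Lambda$, our general bounds may differ by a further factor of $\log n$. Our lower bounds do not cover two, three or four tags.
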